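# Particle Mirror Descent from a Warm Start in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropic mirror descent on the Kullback–Leibler (KL) divergence converges from a warm start at a rate that does not depend on the target. Each step, however, needs the density of the current iterate. When the warm start is known only through samples, existing schemes use kernel smoothing, whose cost is exponential in the dimension. We remove this cost for every mixture of log-concave densities. Given evaluations of the unnormalized mixture and samples from any warm start, our algorithm samples the target and estimates its normalizing constant in time polynomial in the dimension, the number of components and the logarithm of the conditioning. The components may overlap, be discontinuous and have unrelated shapes. If they are polynomially conditioned, one draw from each is enough. In particular, the volume of a union of convex bodies can be approximated from a warm start and a membership oracle for the union alone. The method replaces the smoothing kernel by a tempering sequence with a randomly moving centre, along which the weights of the modes are martingales.

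## 1 Introduction

Sampling from a multimodal density known up to a constant involves two tasks: finding the modes and weighing them. The first is a search problem and is intractable in general. This paper is about the second. Suppose that a cloud of particles already covers every mode, but in the wrong proportions. Can the proportions be corrected efficiently in high dimension?

The optimization view of sampling suggests that they can. Chopin, Crucinio and Korba (2024) showed that tempering is entropic mirror descent on the KL divergence, and obtained a convergence rate that involves no convexity of the target $\pi$. In continuous time, the Fisher–Rao flow converges at a universal rate under the warm start condition $\pi\le W\mu_0$ (Lu et al., 2019, 2023). These dynamics create and remove mass without transporting it, so barriers do not slow them down.

These results concern sequences of distributions, and an algorithm must evaluate the gradient $\log(\mu_n/\pi)$. Chopin et al. compare the two available approaches. Sequential Monte Carlo (SMC) requires a formula for the initial density. Particle mirror descent (Dai et al., 2016; Korba and Portier, 2022) estimates the density of the particles by kernel smoothing, and so suffers from the curse of dimensionality.

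For mixtures of log-concave densities, the standard model of multimodality, polynomial guarantees have required more than a warm start. Koehler et al. (2025) need samples whose proportions are already correct. Lee and Santana-Gijzen (2025) allow wrong proportions, but assume that each mode keeps its weight along a cooling path. That assumption can fail for two concentric Gaussians.

We prove that a warm start is enough. For any such mixture, we build an importance sampler with exactly unbiased weights, which are polynomially bounded outside an event of small target probability. To our knowledge, this is the first polynomial-time algorithm for the normalizing constant of a general log-concave mixture, even when exact samples from the target are supplied.

Section 2 states the results. Section 3 introduces the random tempering sequence, and Section 4 turns it into an algorithm. Section 5 discusses earlier work. Proofs are in the appendices.

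## 2 Mirror descent from a warm start

**Notations.** We identify a distribution with its density and write $\mu(F)=\int F\,d\mu$. The density of $\mathcal N(0,\lambda^{-1}I)$ is $\varphi_\lambda$. Cost counts arithmetic operations on real numbers, random draws and evaluations of the unnormalized target $f=Z\pi$. Gradients are not used.

### 2.1 The missing gradient

Entropic mirror descent on $\mathrm{KL}(\cdot|\pi)$ is the recursion $\mu_{n+1}\propto\mu_n(\pi/\mu_n)^{\gamma_{n+1}}$. If $\pi\le W\mu_0$, Proposition 1 of Chopin et al. (2024) gives
$$\mathrm{KL}(\mu_n|\pi)\le \gamma_1^{-1}\prod_{k\le n}(1-\gamma_k)\,\log W .$$
If the density of $\mu_0$ were available, reweighting $O(W/\varepsilon^2)$ particles would reach $\pi$ up to error $\varepsilon$. We assume only that $\mu_0$ can be sampled. Apart from the inequality $\pi\le W\mu_0$ it is arbitrary, so most of its draws may be useless.

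### 2.2 Main results

**Assumption 1.** The target is $\pi=\sum_{i=1}^M w^i\pi^i$. For each $i$ there is a log-concave density $\nu^i$, with covariance $\Sigma^i$, such that
$$b^{-1}\nu^i\le\pi^i\le b\,\nu^i,\qquad \Sigma^i\succeq r^2I,\qquad \int|x|^2\nu^i(x)\,dx\le R^2 .$$

The case $b=1$ is that of log-concave mixtures. The algorithm knows $M,b,r,R$ and the warm start constant $W$. It has no access to the weights or to the individual components.

**Theorem 1.** *Let Assumption 1 hold, and suppose that independent draws are available from a distribution $\mu_0$ with $\pi\le W\mu_0$. For every $\varepsilon\in(0,1)$, the algorithm of Section 4 returns $\widehat Z$ and $\widehat X$ such that*
$$\mathrm E\widehat Z=Z,\qquad \mathrm E\,|\widehat Z/Z-1|\le\varepsilon,\qquad \mathrm{TV}(\mathrm{Law}(\widehat X),\pi)\le\varepsilon. \tag{1}$$
*Its cost is polynomial in $d$, $M$, $b$, $W$, $1/\varepsilon$ and $\log(R/r)$.*

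Far fewer draws are needed if a polynomial dependence on $R/r$ is acceptable.

**Theorem 2.** *Let Assumption 1 hold. Suppose that a random list $x_1,\dots,x_N$ contains one draw from each component, meaning that there are random indices $J_i$, unknown to the algorithm, with $x_{J_i}\sim\pi^i$. The other points are arbitrary. Then (1) can be achieved at a cost polynomial in $d$, $M$, $b$, $N$, $1/\varepsilon$ and $R/r$.*

**Corollary 3.** *Let $K$ be a union of $M$ convex bodies in $B(0,R)$, each containing a ball of radius $r$. Suppose we have a membership oracle for $K$ only, and draws from some $\mu_0\ge \mathrm{Unif}(K)/W$. Then (1) can be achieved with $Z=\mathrm{vol}(K)$ and $\pi=\mathrm{Unif}(K)$, at a cost polynomial in $d,M,W,1/\varepsilon$ and $\log(R/r)$.*

For example, a uniform point from a uniformly chosen body, with the label withheld, is a warm start with $W=M$.

The next result shows that draws cannot be replaced by the locations of the modes, and that the dependence on $W$ must be at least linear.

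**Proposition 4.** *Let $d$ be even and large. Consider an algorithm that uses at most $e^{d/50}$ evaluations and at most $W/10$ draws. There are a target satisfying Assumption 1, with $M=b=2$, $R/r=O(\sqrt d)$ and both components centred at the origin, and a warm start $\mu_0\ge\pi/W$, on which its sampling error in total variation exceeds $1/3$.*

## 3 Tempering with a random centre

### 3.1 The sequence

A natural way to weigh the mode that contains a point $x_0$ is to cool towards it, along the densities proportional to $\pi(x)e^{-\lambda|x-x_0|^2/2}$. This can lose the mode. Take $\pi=\frac12\mathcal N(0,I)+\frac12\mathcal N(0,4I)$ and draw $x_0$ from the second component, so that $|x_0|^2\approx4d$. At $\lambda=1/3$, the two weights are proportional to the densities of $\mathcal N(0,4I)$ and $\mathcal N(0,7I)$ at $x_0$. The second is exponentially smaller than the first.

The remedy is to perturb the centre by noise of variance $1/\lambda$. Fix $0=\lambda_0<\lambda_1<\dots<\lambda_T$, and put $\gamma_t=\lambda_t-\lambda_{t-1}$ and $g_t(y|x)=\varphi_{\gamma_t}(y-x)$. For $y=(y_1,\dots,y_T)$, set $\pi_0=\pi$, $c_0=0$ and
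$$\pi_t(x)\propto\pi_{t-1}(x)\,e^{-\gamma_t|x-y_t|^2/2}\propto\pi(x)\,e^{-\lambda_t|x-c_t|^2/2},\qquad c_t=\frac1{\lambda_t}\sum_{s\le t}\gamma_sy_s. \tag{2}$$
This is entropic mirror descent with step sizes $\gamma_t$ and gradients $|x-y_t|^2/2$. Tilting each component gives a decomposition $\pi_t=\sum_iw_t^i\pi_t^i$.

We take $y$ random. Under the law $\mathbb P$, with expectation $\mathbb E$, draw a component $\iota$ with probabilities $(w^i)$, then $X\sim\pi^\iota$, then independent $Y_t\sim g_t(\cdot|X)$. The density of $Y$ is
$$p(y)=\int\pi(x)\prod_tg_t(y_t|x)\,dx,$$
and $w_t^i\pi^i_t$ is the posterior of $(\iota,X)$ given $Y_{1:t}$. This is a discrete form of stochastic localization (Eldan, 2013; El Alaoui and Montanari, 2022).

Each $w_t^i$ is now a martingale. A mode whose weight has become very small is therefore unlikely to matter again.

### 3.2 SMC along the sequence

Let $L_t$ be a $\pi_t$-invariant Markov kernel that depends only on $y_{1:t}$. The *filter started at $x$* is the following SMC sampler with $m$ particles. Put $\eta_0=\delta_x$. For $t=1,\dots,T$, draw $\xi_t^1,\dots,\xi_t^m$ independently from $\eta_{t-1}L_{t-1}$, and set
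$$q_t(\cdot)=\frac1m\sum_lg_t(\cdot|\xi_t^l),\qquad \eta_t\propto\sum_lg_t(y_t|\xi_t^l)\,\delta_{\xi_t^l}.$$
Its output is $\hat p_x(y)=\prod_tq_t(y_t)$.

Write $G_t(x)=g_t(Y_t|x)/p(Y_t|Y_{1:t-1})$, so that $\pi_t=G_t\pi_{t-1}$. We measure how well $L_t$ equilibrates a single component by
$$\operatorname{osc}_t^i=\sup_{0\le F\le1}\pi_t^i\big(|L_tF-\pi_t^i(L_tF)|\big).$$
For $\delta\in(0,1/2]$ and $H\ge M/\delta$, consider the conditions
$$\mathbb E\,\pi_t(G_t>H)\le\delta\qquad(1\le t\le T), \tag{C1}$$
$$\mathbb E\sum_iw_t^i\,\mathbf 1\{\operatorname{osc}_t^i>\delta/H^2\}\le\delta\qquad(0\le t<T). \tag{C2}$$
The first says that successive iterates overlap. The second asks for mixing within components. Nothing is assumed about movement between components, which may be absent, slow or fast.

**Proposition 5.** *Let $\pi=\sum_{i\le M} w^i\pi^i$ be any mixture. Assume (C1), (C2) and $m\ge H^4/\delta^2$. Then there are probability densities $p^i$ with $p=\sum_iw^ip^i$ such that*
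$$\sum_iw^i\int\pi^i(dx)\int\mathrm E\,|\hat p_x(y)-p^i(y)|\,dy\le20\,T^2\delta,$$
*where $\mathrm E$ averages over the filter.*

Thus $\hat p_x$ is a smoothing kernel on the space of paths that depends on $x$ essentially through its component alone. A kernel density estimate built from it needs one point per mode, in any dimension. The proposition uses no convexity.

## 4 Algorithmic approximations

### 4.1 Schedule and kernels

Let $\rho(s)$ be the radius in Lemma 10, which satisfies $1/\rho(s)\le\mathrm{poly}(d,1/s)$. Given $\delta$, take
$$\lambda_1=\frac{\delta}{8bR^2},\qquad\lambda_{t+1}=\Big(1+\frac1{4d}\Big)\lambda_t,\qquad H=\frac{8M}{\delta^2},\qquad m=\Big\lceil \frac{H^4}{\delta^2}\Big\rceil. \tag{3}$$
Stop at the first $T$ with $\lambda_T\ge2db/(\delta\,\rho(\delta/b)^2r^2)$. Then $T=O\big(d\log(dbR/(r\delta))\big)$.

The kernels are of random-walk Metropolis type. Let $\mathcal D$ be a list of $D$ positive definite matrices. The kernel $K_t$ stays put with probability $1/2$. Otherwise it picks $C\in\mathcal D$ uniformly, proposes
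$$x'\sim\mathcal N\big(x,\theta^2(C^{-1}+\lambda_tI)^{-1}\big),$$
and accepts with probability $\min\{1,\pi_t(x')/\pi_t(x)\}$, taken to be $1$ if $\pi_t(x)=0$. Put $L_t=K_t^n$.

Call $\mathcal D$ *$\kappa$-adapted* if, for every $i$ with $w^i\ge\delta/(2M)$, some $C\in\mathcal D$ satisfies $\kappa^{-1}\Sigma^i\preceq C\preceq\kappa\Sigma^i$.

**Proposition 6.** *Under Assumption 1, the schedule (3) satisfies (C1). If $\mathcal D$ is $\kappa$-adapted, then (C2) holds for explicit $\theta$ and $n$ with $1/\theta,\,n\le\mathrm{poly}(d,M,b,\kappa,D,1/\delta)$.*

The single matrix $RrI$ is $(R/r)$-adapted, which suffices for Theorem 2.

For Theorem 1 we calibrate $\mathcal D$ on the warm start, using parameters $D,\alpha,A$. Draw $z_1,\dots,z_D$ and $D$ pairs $(a_l,a_l')$ from $\mu_0$, and $\zeta$ uniformly from $[1,2]$. Let $v_l$ be the unit vector along $a_l-a_l'$, chosen arbitrarily if the difference vanishes. For a point $z$ and a unit vector $v$, put $\ell(z,v)=2^kr$, where $k\in\{0,\dots,\lceil\log_2(AR/r)\rceil\}$ is the first index with
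$$f(z+\zeta2^krv)<\alpha f(z), \tag{4}$$
or the last index if there is none. The list $\mathcal D$ consists of the matrices
$$C(z_j)=r^2I+\sum_l\ell(z_j,v_l)^2\,v_lv_l^\top .$$

**Proposition 7.** *Under the assumptions of Theorem 1, there are explicit $D,1/\alpha,A,\kappa\le\mathrm{poly}(d,M,b,W,1/\delta)$ such that $\mathcal D$ is $\kappa$-adapted with probability at least $1-\delta$.*

The procedure never has to decide which draws belong to which component. A direction obtained from unrelated draws is harmless once it has been rescaled.

### 4.2 The sampler

Given anchor points $x_1,\dots,x_N$, one run proceeds as follows.

1. Start one filter at each anchor, and draw $J$ uniformly from $\{1,\dots,N\}$.
2. For $t=1,\dots,T$: let every filter draw its particles, draw $Y_t$ from the density $q_t$ of filter $J$, and let every filter reweight with $Y_t$.
3. Draw $X\sim\mathcal N(c_T,\lambda_T^{-1}I)$ and return it with the weight
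$$U=\frac{f(X)\prod_tg_t(Y_t|X)}{\hat p(Y)\,\varphi_{\lambda_T}(X-c_T)},\qquad\hat p=\frac1N\sum_j\hat p_{x_j}. \tag{5}$$

Let $\mathbb Q$ be the law of $X$, $Y$ and all the particles in one run. Extend $\mathbb P$ to the same variables by running the $N$ filters on $Y$.

**Proposition 8.** *(i) For every target and every list of anchors, $d\mathbb P/d\mathbb Q=U/Z$. In particular, $\mathrm E_{\mathbb Q}[U F(X)]=Z\pi(F)$ for bounded $F$.*

*(ii) In the setting of Proposition 6, there are functions $e^i:\mathbb R^d\to[0,1]$ with $\sum_iw^i\pi^i(e^i)\le20T^2\delta$ such that, for every list of anchors and with $B=4b^2N$,*
$$\mathrm{err}:=\mathbb P(U>BZ)\le6\delta+2\sum_iw^i\min_je^i(x_j). \tag{6}$$

By (i), the entropic mirror descent iterates from $\mathbb Q$ to $\mathbb P$ are exactly the laws proportional to $U^\lambda\mathbb Q$, and $-\log U$ is the gradient that was missing in Section 2.1. By (ii), we can move to $\lambda=1$ in one step.

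The full algorithm performs $S$ independent runs with the same anchors and kernels. It returns the mean weight as $\widehat Z$, and one of the points, chosen proportionally to its weight, as $\widehat X$. The anchors are the given list in Theorem 2, and fresh draws from $\mu_0$ in Theorem 1.

### 4.3 An exact Markov kernel

The weights also define a jump between modes. From $x$, draw $Y_t\sim g_t(\cdot|x)$, run the filters and compute $U$ by (5). Draw an independent run $(X',U')$, and move to $X'$ with probability $\min\{1,U'/U\}$.

**Proposition 9.** *The jump kernel is $\pi$-reversible. Suppose that $\mathrm{err}\le\frac12\min_iw^i$, and that some symmetric proposal gives a Metropolis kernel with spectral gap at least $\mathsf g$ on each $\pi^i$. Then the average of the jump kernel and the Metropolis kernel for $\pi$ has spectral gap at least $\min\{\mathsf g/10,\,1/(16B)\}$.*

## 5 Related work

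**Fisher–Rao samplers.** Particle mirror descent (Dai et al., 2016), its adaptive importance sampling variants (Korba and Portier, 2022; Bianchi et al., 2024) and birth–death samplers (Lu et al., 2019, 2023) all estimate the density of the particles nonparametrically. Formula (5) has the same structure, with a different kernel. We reach the limit of the sequence $\mu_0^{1-\lambda}\pi^\lambda$, but do not reproduce its intermediate terms.

**Tempering on multimodal targets.** A mode that loses its weight at an intermediate temperature can make tempering exponentially slow (Woodard et al., 2009). Positive results exclude this by requiring equal shapes (Ge et al., 2018) or persistent weights (Mathews and Schmidler, 2024), or they assume globally mixing kernels (Le Fay et al., 2026).

**Sampling with advice.** The two closest results are the following. Koehler et al. (2025) show that a local chain started from a few exact samples of a mixture produces new samples. They do not correct weights or compute $Z$. Lee and Santana-Gijzen (2025), building on Tawn et al. (2021), cool towards one fixed point per mode. Their cost is polynomial in the inverse of the smallest weight that a mode has while being cooled towards its point. In the example of Section 3.1, that weight is exponentially small. We need no such condition, but our points must be random draws. Proposition 4 shows that the centres of the modes would not suffice.

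**Volumes.** Lovász and Vempala (2006) sample and integrate a single log-concave function in polynomial time. Algorithms for unions, such as that of Bringmann and Friedrich (2010), use separate oracles for each body.

**Borrowed ideas.** Sequence (2) is data tempering (Chopin, 2002) with synthetic data, and Grenioux et al. (2024) also run MCMC along it. Proposition 8(i) is an extended-space identity of the kind developed by Andrieu et al. (2010) and Lew et al. (2022). Appendix A combines the telescoping decomposition of Del Moral (2004) with truncation, as used for importance sampling by Chatterjee and Diaconis (2018) and for SMC by Golowich et al. (2026). The comparison of Dirichlet forms of a mixture and its components appears in Ge et al. (2018). Differences of sample points were used as search directions by Gilks et al. (1994).

## 6 Conclusions

For mixtures of log-concave densities, the warm start guarantee of entropic mirror descent can be realized in polynomial time. Once the modes are covered by samples, they can be weighed regardless of their shapes, their overlaps and the barriers between them.

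The polynomials in our analysis have large degree, and we have not tried to optimize them or tested the method numerically. We also do not know whether one draw per component is compatible with a logarithmic dependence on $R/r$.

## A Proof of Proposition 5

Define random functions by $h_T=1$ and $h_{t-1}=L_{t-1}(G_th_t)$. We have $\pi_{t-1}L_{t-1}=\pi_{t-1}$, and $\mathbb E[G_t(x)|Y_{1:t-1}]=1$ for every $x$. Backward induction therefore gives
$$\pi_t(h_t)=1,\qquad\mathbb E[h_t(x)\,|\,Y_{1:t}]=1\quad\text{for every }x. \tag{7}$$
Hence $p^i=\pi^i(h_0)\,p$ is a probability density, and $\sum_iw^ip^i=p$.

**Step 1: the functions $h_t$ are essentially bounded.** Define
$$u_T=1,\qquad\tilde u_t=\min(G_t,H)\,u_t,\qquad v_{t-1}=L_{t-1}\tilde u_t,\qquad u_{t-1}=\min(v_{t-1},H).$$
By induction, $u_t\le\min(h_t,H)$, $\tilde u_t\le\min(G_th_t,H^2)$ and $v_t\le h_t$. We bound the mass lost in each truncation. By (7) and (C1),
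$$\mathbb E\pi_t(u_t)-\mathbb E\pi_{t-1}(\tilde u_t)\le\mathbb E\,\pi_t\big(h_t\mathbf 1\{G_t>H\}\big)=\mathbb E\,\pi_t(G_t>H)\le\delta .$$

By invariance, $\pi_t(v_t)=\pi_t(\tilde u_{t+1})$. The second truncation loses
$$\pi_t(v_t)-\pi_t(u_t)=\sum_iw_t^i\,\pi_t^i\big((v_t-H)_+\big).$$
Call $i$ *good* if $w_t^i\ge1/H$ and $\operatorname{osc}^i_t\le\delta/H^2$. This property depends only on $Y_{1:t}$.

For good $i$, we have $\pi_t^i(v_t)\le\pi_t(h_t)/w_t^i\le H$. Applying the definition of $\operatorname{osc}_t^i$ to $F=\tilde u_{t+1}/H^2$ gives
$$\pi_t^i\big((v_t-H)_+\big)\le\pi_t^i\big(|v_t-\pi_t^i(v_t)|\big)\le\delta .$$
For the other indices we use $v_t\le h_t$ and (7). Their expected contribution is at most their expected total weight, which is at most $M/H+\delta\le2\delta$.

Each step thus loses at most $4\delta$, and
$$\mathbb E\,\pi_{t-1}(G_th_t-\tilde u_t)\le4T\delta\qquad(1\le t\le T). \tag{8}$$

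**Step 2: the filter estimates $h_0$.** Start the filter at $x\sim\pi$, independent of $Y$. Put
$$\Gamma_t=\prod_{s\le t}\frac1m\sum_lG_s(\xi_s^l),\qquad \bar\eta_t=\eta_{t-1}L_{t-1}.$$
For any $F\ge0$, we have $\Gamma_t\eta_t(F)=\Gamma_{t-1}\frac1m\sum_l(G_tF)(\xi_t^l)$. By induction,
$$\mathbb E[\Gamma_{t-1}\bar\eta_t\,|\,Y]=\pi_{t-1}. \tag{9}$$
The sequence $\Gamma_t\eta_t(h_t)$ starts at $h_0(x)$ and ends at $\hat p_x(Y)/p(Y)$. Its increment at time $t$ is
$$\Gamma_{t-1}\Big[\frac1m\sum_l(G_th_t)(\xi_t^l)-\bar\eta_t(G_th_t)\Big].$$

Split $G_th_t$ into $\tilde u_t\in[0,H^2]$ and a nonnegative remainder. Given $Y$, $x$ and the earlier particles, the expected absolute value of the bracket is at most $H^2/\sqrt m+2\bar\eta_t(G_th_t-\tilde u_t)$. Summing over $t$ and using (8) and (9),
$$\int\pi(dx)\,\mathbb E\Big|\frac{\hat p_x(Y)}{p(Y)}-h_0(x)\Big|\le T(\delta+8T\delta). \tag{10}$$

**Step 3: $h_0$ is nearly constant on each component.** We have
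$$\pi^i\big(|h_0-\pi^i(h_0)|\big)\le2\pi^i(h_0-v_0)+\pi^i\big(|v_0-\pi^i(v_0)|\big).$$
Multiply by $w^i$, sum over $i$ and take expectations. By (8), the first terms contribute at most $8T\delta$. The second term is at most $\delta$ when $\operatorname{osc}_0^i\le\delta/H^2$. Otherwise its expectation is at most $2$, and such indices have total weight at most $\delta$. The total is at most $8T\delta+3\delta$.

Adding (10) gives $(8T^2+9T+3)\delta\le20T^2\delta$. ∎

## B Proof of Proposition 6

### B.1 Two lemmas

For a log-concave density with covariance $\Sigma$, write $|v|_*=|\Sigma^{-1/2}v|$.

**Lemma 10.** *For $s\in(0,1/2]$ there is $\rho(s)\in(0,1)$, with $1/\rho(s)\le\mathrm{poly}(d,1/s)$, such that the following holds. Every log-concave density $\nu$ admits a convex set $\Omega$, of $|\cdot|_*$-diameter at most $4\sqrt{d/s}$, with $\nu(\Omega)\ge1-s$ and*
$$\nu(x+v)\ge(1-s)\nu(x)\qquad\text{for }x\in\Omega,\ |v|_*\le\rho(s).$$

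*Proof.* We may assume that $\nu$ has mean $0$ and covariance $I$. By Theorem 5.14 of Lovász and Vempala (2007), $\nu\ge2^{-8d}$ on $B(0,1/9)$, and $\nu\le2^{8d}d^{d/2}$ everywhere. Put
$$a=2\sqrt{d/s},\qquad\ell=\min\{2^{-8d},\tfrac s4(2a)^{-d}\},\qquad\Lambda=\log\frac{2^{8d}d^{d/2}}{\ell},\qquad\epsilon=\frac s{4\Lambda}.$$
The set $E=\{|x|\le a,\ \nu\ge\ell\}$ is convex, contains $B(0,1/9)$, and has mass at least $1-s/2$. By log-concavity, for all $x$ and all $z\in E$,
$$\nu((1-\epsilon)x+\epsilon z)\ge e^{-\epsilon\Lambda}\nu(x)\ge(1-s/4)\nu(x). \tag{11}$$

Take $\Omega=(1-\epsilon)E$. A change of variables, (11) with $z=0$, and $\Lambda\ge d$ give
$$\nu(\Omega)\ge(1-\epsilon)^d(1-s/4)(1-s/2)\ge1-s.$$
If $x\in\Omega$ and $|v|\le\rho(s):=\epsilon^2/9$, then $z=x+v/\epsilon$ lies in $(1-\epsilon)E+\epsilon B(0,1/9)\subset E$. Apply (11) to this $z$. ∎

**Lemma 11.** *Suppose that $X$ satisfies a Poincaré inequality with constant $C_P$, and let $\xi\sim\mathcal N(0,I)$ be independent of $X$. For bounded measurable $F$,*
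$$\operatorname{Var}F(X)\le(1+C_P/\theta^2)\,\mathrm E\big(F(X)-F(X+\theta\xi)\big)^2 .$$

*Proof.* Let $\bar F(x)=\mathrm EF(x+\theta\xi)$. Since $\theta\nabla\bar F(x)=\mathrm E[\xi F(x+\theta\xi)]$, Bessel's inequality gives $\theta^2|\nabla\bar F(x)|^2\le\operatorname{Var}F(x+\theta\xi)$.

Put $a_1^2=\mathrm E(F-\bar F)^2(X)$ and $a_2^2=\mathrm E\operatorname{Var}(F(X+\theta\xi)|X)$. Then $a_1^2+a_2^2$ is the expectation in the statement, and the standard deviation of $F(X)$ is at most $a_1+a_2\sqrt{C_P}/\theta$. Conclude by Cauchy–Schwarz. ∎

### B.2 Condition (C1)

We must show that $\mathbb P(G_t(X)>H)\le\delta$. Write
$$G_t(X)=\frac{g_t(Y_t|X)}{g_t(Y_t|c_{t-1})}\cdot\frac{g_t(Y_t|c_{t-1})}{p(Y_t|Y_{1:t-1})}.$$
The second factor has mean $1$. Given $X$ and $Y_{1:t-1}$, the first has mean $\exp(\gamma_t|X-c_{t-1}|^2)$.

For $t\ge2$, we have $X-c_{t-1}\sim\mathcal N(0,\lambda_{t-1}^{-1}I)$. The first factor therefore has mean $(1-\frac1{2d})^{-d/2}\le\sqrt2$. Cauchy–Schwarz gives $\mathbb E\sqrt{G_t(X)}\le2^{1/4}$, so $\mathbb P(G_t(X)>H)\le2^{1/4}/\sqrt H\le\delta/2$.

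For $t=1$, the same argument applies on the event $\lambda_1|X|^2\le1/4$. Its complement has probability at most $4\lambda_1bR^2=\delta/2$.

### B.3 Condition (C2)

Fix $t$, $Y_{1:t}$, an index $i$, and $C\in\mathcal D$ with $\kappa^{-1}\Sigma^i\preceq C\preceq\kappa\Sigma^i$. Put $Q=C^{-1}+\lambda_tI$ and $|v|_Q^2=v^\top Qv$. Let $V=\theta Q^{-1/2}\xi$ be the proposed step.

Let $F=L_tF_0$ with $0\le F_0\le1$. The kernel $K_t$ is reversible with spectrum in $[0,1]$, so
$$\langle F,(I-K_t)F\rangle_{\pi_t}\le\sup_{u\in[0,1]}(1-u)u^{2n}\le\frac1{2n}.$$
Keeping only the moves that use $C$,
$$\mathrm E\int\big(F(x)-F(x+V)\big)^2\min\{\pi_t(x),\pi_t(x+V)\}\,dx\le\frac{2D}n. \tag{12}$$

Let $\Omega^i$ be the set that Lemma 10 gives for $\nu^i$, with $s$ chosen below, and define
$$\Omega_t^i=\Omega^i\cap\{x:\lambda_t|x-c_t|^2\le d/s\}.$$
This set is convex, and its squared $|\cdot|_Q$-diameter is at most $20\kappa d/s$.

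A log-concave law on a convex set has Poincaré constant at most the squared diameter (the weighted Payne–Weinberger inequality; Ferone et al., 2012). Multiplying the density by a function with values in $[1/b,b]$ costs a factor $b^2$. Hence $\pi_t^i$, conditioned on $\Omega_t^i$, has Poincaré constant at most $20b^2\kappa d/s$ in the norm $|\cdot|_Q$.

Suppose that $x\in\Omega_t^i$ and
$$|v|_Q\le\rho':=\min\{\rho(s)/\sqrt\kappa,\ \tfrac12\sqrt{s/d}\}.$$
Then $|v|_*\le\rho(s)$, so $\nu^i(x+v)\ge\nu^i(x)/2$. The Gaussian factor in (2) is multiplied by at least $e^{-1/2-1/8}>1/2$. Therefore
$$\min\{\pi_t(x),\pi_t(x+v)\}\ge \frac{w_t^i\,\pi_t^i(x)}{4b^2}.$$
Larger steps have probability at most $3d^2\theta^4/\rho'^4$.

Apply Lemma 11 to the conditioned law, in the coordinates $Q^{1/2}x$, and use (12). We obtain
$$(\operatorname{osc}_t^i)^2\le\pi_t^i\big((\Omega_t^i)^c\big)+\Big(1+\frac{20b^2\kappa d}{s\theta^2}\Big)\Big(\frac{3d^2\theta^4}{\rho'^4}+\frac{8b^2D}{n\,w_t^i}\Big). \tag{13}$$

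Put $\tau=\delta/H^2$ and $s=\delta\tau^2/(24b)$. Choose $\theta$ so that the $\theta^4$ term contributes at most $\tau^2/3$ to (13). Then choose $n$ so that the last term contributes at most $\tau^2/3$ whenever $w_t^i\ge\delta/(4M)$. Both choices are polynomial. Now $\operatorname{osc}_t^i\le\tau$ except in three cases, whose expected total weights we bound:

- $w^i<\delta/(2M)$. This case has weight at most $\delta/2$, since $\mathbb Ew^i_t=w^i$.
- $w_t^i<\delta/(4M)$. This case has weight at most $\delta/4$.
- $\pi_t^i((\Omega_t^i)^c)>\tau^2/3$. This case has weight at most $\delta/4$, by Markov's inequality and $\mathbb P(X\notin\Omega_t^\iota)\le bs+s\le2bs$.

This proves (C2). ∎

## C Proof of Proposition 7

Put $\omega=\delta/(2Mb)$, $s=\delta/(5M)$ and $\alpha=\omega s/2$. Fix $i$ with $w^i\ge\delta/(2M)$, drop the superscript, and take $\Omega$ and $\rho=\rho(s)$ from Lemma 10. We have $\pi\ge\omega\nu$ and $\mu_0\ge(\omega/W)\nu$. We may therefore regard each draw from $\mu_0$ as *marked* with probability $\omega/W$, in which case it has law $\nu$.

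**The directions span.** If both $a_l$ and $a_l'$ are marked, let $P_l$ be the orthogonal projection on $u=\Sigma^{-1/2}(a_l-a_l')$. Otherwise let $P_l=0$. For a marked pair and a unit vector $e$,
$$4=\big(\mathrm E(u\cdot e)^2\big)^2\le\mathrm E\frac{(u\cdot e)^2}{|u|^2}\;\mathrm E\big[(u\cdot e)^2|u|^2\big].$$
The last factor is $O(d)$, because one-dimensional log-concave laws have universally bounded kurtosis. Hence $\mathrm EP_l\succeq\beta I$ with $\beta=c(\omega/W)^2/d$, for a universal $c\in(0,1]$.

Take $D=\lceil4/(\beta^2s)\rceil$. Chebyshev's inequality in Frobenius norm shows that, with probability at least $1-s$, we have $\sum_lP_l\succeq(D\beta/2)I\succeq I$. On this event,
$$\sum_l\frac{v_lv_l^\top}{|v_l|_*^2}\succeq\Sigma. \tag{14}$$

With probability at least $1-s$, some $z_j$ is marked. Let $z$ be the first one. It has law $\nu$ and is independent of the directions and of $\zeta$.

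**The lengths are not too small.** With probability at least $1-2s$, we have both $z\in\Omega$ and $\pi(z)\le\nu(z)/s$. Then, for $|u|_*\le\rho$,
$$\pi(z+u)\ge\omega\nu(z)/2\ge\alpha\pi(z).$$
So (4) can hold only if $2^{k+1}r|v|_*>\rho$. If (4) never holds, then $\ell(z,v)|v|_*\ge A\ge1$, since $|v|_*\ge1/R$. In both cases $\ell(z,v)|v|_*\ge\rho/2$.

**The lengths are not too large.** Fix $v$. Let $k$ be the first index for which $u=2^krv$ satisfies $|u|_*\ge A$. Since $1/R\le|v|_*\le1/r$, this index lies in the permitted range and $|u|_*\le2A$.

By Markov's inequality and $\pi\ge\omega\nu$, the probability that $z\in\Omega$ and (4) fails at $k$ is at most
$$\frac1{\alpha\omega}\,\mathrm E\int_\Omega\pi(z+\zeta u)\,dz=\frac1{\alpha\omega}\int\pi(x)\Pr(x-\zeta u\in\Omega)\,dx\le\frac{4\sqrt{d/s}}{\alpha\omega A}.$$
The last step uses the diameter of $\Omega$. Take $A=4D\sqrt{d/s}/(\alpha\omega s)$. Outside a further event of probability $s$, we then have $\ell(z,v_l)|v_l|_*\le2A$ for all $l$.

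**Conclusion.** Recall that $uu^\top\preceq|u|_*^2\Sigma$ and $r^2I\preceq\Sigma$. With (14), we get with probability at least $1-5s$ that
$$\tfrac14\rho^2\,\Sigma\preceq C(z)\preceq(1+4DA^2)\,\Sigma .$$
A union bound over $i$ finishes the proof, with $\kappa=\max\{4/\rho^2,\,1+4DA^2\}$. ∎

## D Proofs of Proposition 8 and of the main results

### D.1 Proposition 8

(i) Let $\mathsf F(d\xi|y)$ be the law of all the particles when the $N$ filters are run on a fixed $y$. Given $J=j$, multiplying the successive conditional laws in step 2 shows that $(Y,\xi)$ has law $\hat p_{x_j}(y)\,\mathsf F(d\xi|y)\,dy$. Hence
$$\mathbb Q=\hat p(y)\,\varphi_{\lambda_T}(x-c_T)\,\mathsf F(d\xi|y)\,dx\,dy,\qquad\mathbb P=\pi(x)\prod_tg_t(y_t|x)\,\mathsf F(d\xi|y)\,dx\,dy .$$
Since $\hat p>0$, the ratio is well defined and equals $U/Z$.

(ii) As a function of $x$, the product $\prod_tg_t(y_t|x)$ is proportional to $\varphi_{\lambda_T}(x-c_T)$. Therefore
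$$\frac UZ=\frac{\pi(X)}{(\pi*\varphi_{\lambda_T})(c_T)}\cdot\frac{p(Y)}{\hat p(Y)}. \tag{15}$$

*First factor.* Put $\bar\nu=\sum_iw^i\nu^i$ and $s=\delta/b$. The factor is at most $b^2$ times the corresponding ratio for $\bar\nu$, and the law of $X$ is at most $b\bar\nu$. Under $\mathbb P$, the vector $c_T-X$ has density $\varphi_{\lambda_T}$ and is independent of $X$.

By Markov's and Jensen's inequalities, the factor exceeds $2b^2$ with probability at most
$$2b\,\mathrm E\int\big(\bar\nu(x)-\bar\nu(x+V)\big)_+dx,\qquad V\sim\mathcal N(0,2\lambda_T^{-1}I).$$
By Lemma 10, the integral is at most $2s$ when $|V|\le\rho(s)r$. By the choice of $T$, the complementary event has probability at most $s$. The total is at most $6bs=6\delta$.

*Second factor.* Define
$$e^i(x)=\int\mathrm E\big(p^i(y)-\hat p_x(y)\big)_+dy\in[0,1].$$
Propositions 5 and 6 give $\sum_iw^i\pi^i(e^i)\le20T^2\delta$. Let $j(i)$ minimize $e^i(x_j)$. Since $N\hat p\ge\sum_iw^i\hat p_{x_{j(i)}}$ and $p=\sum_iw^ip^i$,
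$$\mathbb P(p>2N\hat p)\le2\int\mathrm E(p-N\hat p)_+\,dy\le2\sum_iw^i\min_je^i(x_j).$$
With (15), this proves (6). ∎

### D.2 Theorems 1 and 2

Condition on the anchors and on $\mathcal D$. The estimate $\widehat Z$ is unbiased by Proposition 8(i).

Split $U/Z$ according to whether it exceeds $B$. Under $\mathbb Q$, the lower part has second moment at most $B$, and the upper part has mean $\mathrm{err}$. So, for every measurable set $E$,
$$\mathrm E\Big|\frac1{SZ}\sum_{k=1}^SU_k\mathbf 1_E(X_k)-\pi(E)\Big|\le\sqrt{B/S}+2\,\mathrm{err}. \tag{16}$$
Taking $E=\mathbb R^d$ bounds the error of $\widehat Z$.

The self-normalized estimate of $\pi(E)$ differs from the one in (16) by at most $|\widehat Z/Z-1|$. This remains true if all weights vanish and $\widehat X$ is chosen arbitrarily. The total variation error is therefore at most twice the right side of (16). With $S=\lceil16B/\varepsilon^2\rceil$, it remains to ensure that the mean of $\mathrm{err}$ is at most $\varepsilon/8$.

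Choose $\delta$ with $47T^2\delta\le\varepsilon/16$. Since $T$ is logarithmic in $1/\delta$, this is possible with $1/\delta$ polynomial in $d$, $1/\varepsilon$ and $\log(bR/r)$.

For Theorem 2, take $\mathcal D=\{RrI\}$. We have $\mathrm E\min_je^i(x_j)\le\pi^i(e^i)$, so (6) bounds the mean of $\mathrm{err}$ by $46T^2\delta$.

For Theorem 1, construct $\mathcal D$ by Proposition 7, and then draw $N=\lceil32MW/\varepsilon\rceil$ fresh anchors. Since $\mu_0\ge w^i\pi^i/W$, each anchor is a draw from $\pi^i$ with probability $w^i/W$. When $\mathcal D$ is adapted, it follows that
$$\mathrm E\Big[\min_je^i(x_j)\,\Big|\,\mathcal D\Big]\le\pi^i(e^i)+\exp(-Nw^i/W).$$
Also $\sum_iw^i\exp(-Nw^i/W)\le MW/N$. Adding the probability that calibration fails, the mean of $\mathrm{err}$ is at most $46T^2\delta+2MW/N+\delta\le\varepsilon/8$.

The runs use $SNTmn$ Metropolis steps, and calibration uses $O(D^2\log(AR/r))$ evaluations. All these quantities are polynomial as claimed. ∎

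### D.3 Corollary 3

Let $K^1,\dots,K^M$ be the bodies, let $\nu^i$ be uniform on $K^i$, and let $k(x)$ be the number of bodies that contain $x$. Then $\mathbf 1_K=\sum_i\mathbf 1_{K^i}/k$ on $K$. The normalized version of $\mathbf 1_{K^i}/k$ lies between $\nu^i/M$ and $M\nu^i$.

A convex body with mean $0$ and identity covariance lies in $B(0,d+1)$ (Kannan et al., 1995, Theorem 4.1). Each $K^i$ has width at least $2r$ in every direction, so $\Sigma^i\succeq r^2(d+1)^{-2}I$. Apply Theorem 1 with $b=M$. ∎

## E Proofs of Propositions 4 and 9

### E.1 Proposition 4

Let $K^1$ be the unit ball, and let $P$ be the projection on a uniformly random subspace of dimension $d/2$. Put
$$K^2=\{x:\ 4|Px|^2+\tfrac14|x-Px|^2\le1\},\qquad f=\mathbf 1_{K^1\cup K^2},$$
and $\mu_0=(1-1/W)\,\mathrm{Unif}(K^1)+\pi/W$. Assumption 1 holds as in Appendix D.3, with $R=2$ and $r^{-2}=4(d+2)$.

The two bodies have equal volume. A uniform point of $K^1$ has $|Px|^2\to1/2$ in probability, so it lies outside $K^2$ with probability tending to one. Hence $\pi(K^2\setminus K^1)\to1/2$.

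Consider a reference run of the algorithm with oracle $\mathbf 1_{K^1}$ and uniform draws from $K^1$. It is independent of $P$. A fixed point $x\notin K^1$ belongs to $K^2$ only if $|Px|^2\le|x|^2/4$, which has probability at most $e^{-d/25}$ (Dasgupta and Gupta, 2003, Lemma 2.2). So, with probability $1-o(1)$, neither the queries nor the output of the reference run fall in $K^2\setminus K^1$.

On that event the true run can be coupled to agree with the reference run, unless one of its draws comes from the term $\pi/W$. This has probability at most $1/10$. Thus, for some $P$, the output lies in $K^2\setminus K^1$ with probability at most $1/10+o(1)$. The error is at least $2/5-o(1)$. ∎

### E.2 Proposition 9

By Proposition 8(i), accepted jumps at stationarity have law
$$\min\{Z/U,\,Z/U'\}\ \mathbb P\otimes\mathbb P .$$
This law is symmetric, which proves reversibility.

Let $a(x)=\mathbb P(U\le BZ\,|\,X=x)$. Since $\pi(1-a)=\mathrm{err}$, we have $\pi^i(a)\ge1/2$ for every $i$. For $F\in L^2(\pi)$, put $c=\pi(aF)/\pi(a)$. The Dirichlet form of the jump kernel satisfies
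$$\mathcal E_{\rm jump}(F)\ge\frac{\pi(a)}B\,\pi\big(a(F-c)^2\big)\ge\frac1{2B}\,\pi\big(a(F-c)^2\big).$$
Since the minimum of two sums is at least the sum of the minima, the Metropolis kernel satisfies $\mathcal E_{\rm Met}(F)\ge\mathsf g\sum_iw^i\operatorname{Var}_{\pi^i}F$.

Integrating $(\pi^i(F)-c)^2\le2(F-c)^2+2(F-\pi^i(F))^2$ against $a\,\pi^i$ gives
$$(\pi^i(F)-c)^2\le4\pi^i\big(a(F-c)^2\big)+4\operatorname{Var}_{\pi^i}F .$$
Consequently,
$$\operatorname{Var}_\pi F\le\sum_iw^i\big[\operatorname{Var}_{\pi^i}F+(\pi^i(F)-c)^2\big]\le\frac5{\mathsf g}\,\mathcal E_{\rm Met}(F)+8B\,\mathcal E_{\rm jump}(F),$$
which gives the stated gap for the average of the two kernels. ∎
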